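\documentclass[10pt]{amsart}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}[section]

\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}

\title[Convergence of multi-steepest descent]{A short convergence proof for steepest descent with time domain decomposition in parabolic optimal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives an elementary proof of Riahi's convergence theorem for steepest descent with one step-length per time-window. Two successive gradients are orthogonal, so the rectangle they span has diagonals of equal length. After a rescaling of one side, this equality yields the rate of convergence. The proof needs only the Cauchy--Schwarz inequality: it uses no Kantorovich inequality, no spectral theory and no comparison with another iteration. It gives the factor $\big(\frac{\kappa-1}{\kappa+1}\big)^2$, which is never larger than the one originally stated. For the distributed control of the heat equation, this factor is attained for every partition of the time interval.
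\end{abstract}

\maketitle

\section{Introduction}

On a quadratic functional with condition number $\kappa$, a step of steepest descent multiplies the energy norm of the error by at most $(\kappa-1)/(\kappa+1)$, as shown by Kantorovich~\cite{Kan}. Riahi~\cite{Riahi} proposed to cut the gradient into blocks and to optimize one step-length per block. In parabolic optimal control the blocks are time-windows, which can be treated in parallel. The main result of that work, \cite[Theorem~4.2]{Riahi}, states linear convergence for any partition. Its proof computes the decrease of the cost, bounds it through the eigenvalues of a reduced Hessian $H_k$, and applies the Kantorovich inequality.

Other approaches are available. The shortest one known to us compares the step with a gradient step of fixed length $2/(\lmin+\lmax)$, and reads the norm of that iteration from its spectrum. See Knyazev and Lashuk~\cite[Lemma~2.2, Corollary~3.4]{KL}, who credit the comparison with steepest descent to Golub and Ye~\cite{GY}. De Klerk, Glineur and Taylor~\cite{dKGT} treat all smooth strongly convex functions by combining five inequalities with computer-found multipliers. A simpler certificate of this kind, for fixed steps, appears in~\cite{BT}.

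Our purpose is to prove Riahi's theorem without any of these tools. The argument has the following antecedents. We keep from the algorithm only two orthogonality relations, as is done in~\cite{dKGT}; one of them is the right angle of \cite[Lemma~4.1]{KL}. The bound that we draw from them is an instance of Wielandt's inequality~\cite{Wie}, whose connection with iterative methods and with the Kantorovich inequality is classical~\cite{BH,HJ}. We prove this instance in place, by looking at the sum and the difference of two vectors of equal length. This is the familiar polarization device, and the same two vectors describe the cases of equality in Lin and Sinnamon~\cite{LS}. The constant is therefore not new. Our contribution is to apply the device directly to two successive errors, after which nothing else is left to prove.

Section~2 recalls the method for a general quadratic functional, and Section~3 places the heat control problems in that setting. The whole convergence proof is in Section~4. Section~5, which is not needed for the proof, shows that the rate cannot be improved. Section~6 concludes, and the Appendix recovers the Kantorovich inequality as a by-product.

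Throughout, $V$ is a real Hilbert space of finite or infinite dimension, with scalar product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The operator $A$ on $V$ is bounded, symmetric and coercive. We write $\langle x,y\rangle_A=\langle x,Ay\rangle$ and $\|x\|_A^2=\langle x,x\rangle_A$. We denote by $0<\lmin\le\lmax<\infty$ the best constants in
\begin{equation}\label{ray}
\lmin\|x\|^2\le\|x\|_A^2\le\lmax\|x\|^2\qquad(x\in V).
\end{equation}
For a matrix these are the extreme eigenvalues. Finally,
\[
\kappa=\frac{\lmax}{\lmin},\qquad \rho=\frac{\kappa-1}{\kappa+1}\in[0,1).
\]

\section{Steepest descent iterations with a vector step-length}

Consider the functional
\begin{equation}\label{quad}
J(v)=\tfrac12\langle v,Av\rangle-\langle b,v\rangle+J(0),\qquad b\in V,
\end{equation}
whose Hessian is $\nabla^2J=A$. The Riesz representation theorem for $\langle\cdot,\cdot\rangle_A$ provides $v^\star$ with $Av^\star=b$. Then
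\[
J(v)=J(v^\star)+\tfrac12\|v-v^\star\|_A^2,\qquad \nabla J(v)=A(v-v^\star),
\]
so $v^\star$ is the unique minimizer.

Let $\pi_1,\dots,\pi_{\hat n}$ be the projections of an orthogonal decomposition of $V$, so that $\sum_n\pi_n=\mathrm{Id}$. Apart from the distribution of tasks among processors, Algorithms~2 and~3 of~\cite{Riahi} read as follows.

\begin{algo}\label{alg}
Choose $v^0\in V$. For $k=0,1,\dots$:
\begin{enumerate}
\item compute $g^k=\nabla J(v^k)$;
\item form $(D_k)_n=\langle\pi_ng^k,g^k\rangle$ and $(H_k)_{n,m}=\langle\pi_ng^k,\pi_mg^k\rangle_A$;
\item solve $D_k+H_k\Theta^k=0$ for $\Theta^k=(\theta_n^k)_n$;
\item set $v^{k+1}=v^k+\sum_n\theta_n^k\,\pi_ng^k$.
\end{enumerate}
\end{algo}

Indices with $\pi_ng^k=0$ do not affect the update and are left out of the system. The remaining vectors $\pi_ng^k$ are linearly independent. Their Gram matrix $H_k$ is thus positive definite, the system has a unique solution, and the condition number of $H_k$ satisfies $1\le\kappa(H_k)<\infty$. If $g^k=0$, then $v^{k+1}=v^k=v^\star$, and we put $\kappa(H_k)=1$.

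\section{Application to the optimal control of the heat equation}

Let $\Omega$ be a bounded domain, $I=[0,T]$, $\sigma,\alpha>0$ and $y_0,y^{target}\in L^2(\Omega)$. The cost of a control $v\in V$ with state $y$ is
\[
J(v)=\tfrac12\|y(T)-y^{target}\|_{L^2(\Omega)}^2+\tfrac\alpha2\|v\|^2 .
\]
The map $v\mapsto y(T)$ is affine. If its linear part $S:V\to L^2(\Omega)$ is bounded, then $J$ has the form~\eqref{quad} with
\[
A=\alpha\,\mathrm{Id}+S^*S,\qquad \alpha\le\lmin\le\lmax=\alpha+\|S\|^2 .
\]

\subsection{Distributed control}\label{dist}
Here $V=L^2(I;L^2(\Omega_c))$ with $\Omega_c\subset\Omega$, and
\[
\partial_ty-\sigma\Delta y=\mathcal Bv\ \text{ in }I\times\Omega,\qquad y=0\ \text{ on }I\times\partial\Omega,\qquad y(0)=y_0,
\]
where $\mathcal B$ is the extension by zero. We have $Sv=\int_0^Te^{\sigma(T-t)\Delta}\mathcal Bv(t)\,dt$. The heat semigroup is contractive on $L^2(\Omega)$, hence $\|S\|\le\sqrt T$.

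\subsection{Dirichlet boundary control}
Here the control prescribes $y$ on a part $\Gamma$ of $\partial\Omega$, and $V$ carries the scalar product of $L^2(I;L^2(\Gamma))$. The statement in~\cite{Riahi} presupposes a finite $\kappa$, that is, a bounded $S$, and we work under the same hypothesis. It holds for every finite dimensional discretization.

\subsection{Decomposition of the time domain}
Given a partition of $I$ into intervals $I_1,\dots,I_{\hat n}$ of positive length, let $\pi_n$ be the multiplication by the indicator function of $I_n$. In both problems these projections decompose $V$ orthogonally, and Algorithm~\ref{alg} is then \cite[Algorithm~3]{Riahi}.

\section{Convergence analysis of Algorithm~\ref{alg}}

\begin{prop}\label{step}
Every iteration satisfies $\|v^{k+1}-v^\star\|_A\le\rho\,\|v^k-v^\star\|_A$.
\end{prop}

\begin{proof}
The Cauchy--Schwarz inequality and~\eqref{ray} give, for all $x\in V$,
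\[
\|x\|_A^2=\langle x,Ax\rangle\le\lmin^{-1/2}\|x\|_A\|Ax\|,\qquad
\|Ax\|^2=\langle x,Ax\rangle_A\le\lmax^{1/2}\|x\|_A\|Ax\|,
\]
that is,
\begin{equation}\label{grad}
\lmin\|x\|_A^2\le\|Ax\|^2\le\lmax\|x\|_A^2 .
\end{equation}

Let $e=v^k-v^\star$ and $e'=v^{k+1}-v^\star$ be the two errors, and $g=Ae$ and $g'=Ae'$ the two gradients. Since $g'=g+\sum_m\theta_m^kA\pi_mg$, the $n$-th equation of $D_k+H_k\Theta^k=0$ is
\begin{equation}\label{gal}
\langle\pi_ng,g'\rangle=0 .
\end{equation}
Both $g$ and $e-e'$ are linear combinations of the $\pi_ng$, so both are orthogonal to $g'$:
\begin{equation}\label{orth}
\langle g,g'\rangle=0,\qquad \langle e,e'\rangle_A=\|e'\|_A^2 .
\end{equation}

We may assume $e'\ne0$, and then $e\neq0$. Put $c=\|e'\|_A/\|e\|_A$. The rectangle with sides $cg$ and $g'$ has equal diagonals, so~\eqref{grad} gives
\begin{equation}\label{rect}
\lmin\|ce+e'\|_A^2\;\le\;\|cg+g'\|^2\;=\;\|cg-g'\|^2\;\le\;\lmax\|ce-e'\|_A^2 .
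\end{equation}
By the second relation in~\eqref{orth}, $\|ce\pm e'\|_A^2=2(1\pm c)\|e'\|_A^2$. Hence $1+c\le\kappa(1-c)$, which is $c\le\rho$.
\end{proof}

The next statement contains \cite[Theorem~4.2]{Riahi}.

\begin{theorem}\label{main}
For every partition and every $v^0$, the iterates of Algorithm~\ref{alg} converge in $V$ to the unique minimizer $v^\star$ of $J$. For all $k\ge1$,
\begin{equation}\label{rate}
\|v^k-v^\star\|_{\nabla^2J}^2\;\le\;\rho^{2k}\,\|v^0-v^\star\|_{\nabla^2J}^2\;\le\;r^k\,\|v^0-v^\star\|_{\nabla^2J}^2 ,
\end{equation}
where $r=1-\dfrac{4\kappa}{\kappa(H_k)(\kappa+1)^2}$ lies in $[0,1)$.
\end{theorem}

\begin{proof}
Applying Proposition~\ref{step} $k$ times gives the first inequality. Convergence follows from $\rho<1$ and~\eqref{ray}. Since $1\le\kappa(H_k)<\infty$, we have $0\le\rho^2=1-\frac{4\kappa}{(\kappa+1)^2}\le r<1$.
\end{proof}

\begin{remark}
The number $r$ of~\cite{Riahi} changes with the iteration through $H_k$. All its values are at least $\rho^2$. Therefore~\eqref{rate} holds whichever iteration is used to define $r$, and also with $r^k$ replaced by the product of the successive factors. In particular, no estimate of $\kappa(H_k)$ is needed to obtain an a priori rate.
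\end{remark}

\begin{remark}
The fixed-step argument mentioned in the Introduction reads
\[
\|e'\|_A\le\|(\mathrm{Id}-\tau A)e\|_A\le\rho\|e\|_A,\qquad \tau=\frac{2}{\lmin+\lmax}.
\]
Its second inequality is quoted from spectral theory. The usual elementary substitute is to establish~\eqref{grad}, to deduce the bound $|\langle x,(\mathrm{Id}-\tau A)x\rangle_A|\le\rho\|x\|_A^2$, and to pass from this quadratic form to the operator norm by polarization and the parallelogram law. Written out in full, that proof thus contains both~\eqref{grad} and a sum-and-difference computation. It also needs the choice of $\tau$, the estimate on the auxiliary operator, and the minimizing property of the step. The chain~\eqref{rect} removes these three items, and it produces the constant $\rho$ without any parameter being known in advance.
\end{remark}

\section{A worst-case test problem}

The classical worst case for steepest descent combines two extreme eigenvectors; see \cite[Example~1.3]{dKGT}. For the heat equation, the two can be balanced on each time-window separately.

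\begin{prop}\label{sharp}
Consider the problem of Section~\ref{dist}, where $\Omega_c$ has nonempty interior $\omega$. For every partition of $I$ there is $v^0\ne v^\star$ such that $\|v^k-v^\star\|_A=\rho^k\|v^0-v^\star\|_A$ for all $k$.
\end{prop}

\begin{proof}
Let $z$ be smooth with compact support in $(0,T]\times\omega$. From zero initial data, the control $\partial_tz-\sigma\Delta z$ produces the state $z$. This control is therefore nonzero when $z\ne0$, and $S$ maps it to $z(T)$. Taking $z(T)\ne0$ shows that $S\ne0$. Taking $z\ne0$ supported in the interior of $I_n\times\omega$ gives a control $\psi_n\ne0$ with $\pi_n\psi_n=\psi_n$ and $S\psi_n=0$. Hence $A\psi_n=\alpha\psi_n$ and $\lmin=\alpha<\lmax$.

By the standard parabolic energy estimate, $S$ is bounded from $V$ into $H_0^1(\Omega)$. By Rellich's theorem it is compact into $L^2(\Omega)$. Thus $\|S\|^2$ is an eigenvalue of $S^*S$, and there is $\phi\ne0$ with $A\phi=\lmax\phi$. Multiply each $\psi_n$ by a scalar so that $\|\psi_n\|=\|\pi_n\phi\|$, and put $\psi=\sum_n\psi_n$. Then $A\psi=\lmin\psi$ and
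\begin{equation}\label{bal}
\langle\pi_n(\psi\pm\phi),\psi\mp\phi\rangle=\|\pi_n\psi\|^2-\|\pi_n\phi\|^2=0\qquad(1\le n\le\hat n).
\end{equation}

Define
\[
w^k=v^\star+\rho^k\Big(\frac{\psi}{\lmin}+(-1)^k\frac{\phi}{\lmax}\Big),
\qquad\text{so that}\qquad \nabla J(w^k)=\rho^k\big(\psi+(-1)^k\phi\big).
\]
For $\tau=2/(\lmin+\lmax)$ we have $1-\tau\lmin=\rho$ and $1-\tau\lmax=-\rho$, whence $w^{k+1}=w^k-\tau\nabla J(w^k)$. By~\eqref{bal}, this step, in which every $\theta_n$ equals $-\tau$, satisfies the equations~\eqref{gal}. These equations determine the step, so $(w^k)$ is the sequence that Algorithm~\ref{alg} generates from $v^0=w^0$. Finally $\langle\psi,\phi\rangle_A=0$, because the two eigenvalues differ. Therefore $\|w^k-v^\star\|_A=\rho^k\|w^0-v^\star\|_A>0$.
\end{proof}

This result concerns the worst initial control. It is compatible with the gains reported in~\cite{Riahi} on particular test problems.

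\section{Conclusion}

We have derived the convergence theorem of~\cite{Riahi} from two orthogonality relations and one chain of inequalities. The proof is the same for matrices and for the undiscretized distributed control problem. It removes $\kappa(H_k)$ from the rate, and for distributed heat control the remaining factor $\rho^2$ is the exact worst-case rate for every partition.

\appendix

\section{The Kantorovich inequality as a by-product}

Let $g\ne0$, and perform one step with $\hat n=1$ from the error $e=A^{-1}g$. The step-length is $-\|g\|^2/\|g\|_A^2$, so that
\[
\|e'\|_A^2=\|e\|_A^2-\frac{\|g\|^4}{\|g\|_A^2},\qquad \|e\|_A^2=\langle g,A^{-1}g\rangle .
\]
Proposition~\ref{step} then becomes
\[
\frac{\|g\|^4}{\langle g,Ag\rangle\,\langle g,A^{-1}g\rangle}\;\ge\;1-\rho^2=\frac{4\lmin\lmax}{(\lmin+\lmax)^2},
\]
which is the inequality on which the proof in~\cite{Riahi} relies.

\end{document}
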